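\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\title{Optimal Activity Control in Neural Networks for Sparsely Coded Sequential Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the deterministic, fully connected network of $N$ threshold neurons which stores a cycle of $\alpha N$ independent patterns of fixed activity $a$ by the covariance rule. An activity control is any way of choosing, at each step, a threshold common to all neurons. We determine the storage capacity under the best control, and the largest basin of attraction for independently corrupted cues. Above an explicit load $\alpha_c$, no initial state and no control sustain retrieval for more than a bounded number of steps. Below $\alpha_c$, retrieval can be sustained forever. It suffices to let the most strongly driven neurons fire, their fraction being chosen at each step from two arbitrarily close values by a bounded look-ahead which knows the patterns. These statements hold with probability exponentially close to one. For unbiased $\pm1$ neurons $\alpha_c\approx0.269$, and for $0/1$ neurons $\alpha_c\sim1/(2a|\ln a|)$ as $a\to0$. We also prove that the equations of statistical neurodynamics hold at most steps of every long orbit that retrieves one pattern at a time.
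\end{abstract}

In a network storing sparsely coded patterns, only a small fraction $a$ of the neurons should fire at any moment. Such coding is attractive because a simple Hebbian rule is then predicted to store about $N/(2a|\ln a|)$ patterns~\cite{TF}, which is Gardner's optimal value~\cite{Gardner}. The gain requires that the firing level be regulated during retrieval. The mechanisms proposed for this include a tuned constant threshold, global inhibition~\cite{AGS}, a threshold which holds the activity fixed~\cite{Okada}, and self-control~\cite{DB}. Kitano and Aoyagi~\cite{KA} compared three mechanisms in a network storing a sequence. Using statistical neurodynamics~\cite{AM,Amari}, they found nearly equal capacities but differently shaped basins of attraction. This raises the question of how well any activity control can do.

For a sequence, the question has a difficulty of its own. One passage through the stored cycle takes $\alpha N$ steps, whereas the macroscopic equations are derived at a fixed time as $N\to\infty$. This is also true of the path-integral calculations~\cite{DCS,KO}, which predict the capacity $0.269$ for unbiased patterns. The correlations which return after each period are neglected in~\cite{KA,KO}. For related iterations, such equations have been proved over a bounded number of steps~\cite{Bolthausen,BM}, and over $N/\mathrm{polylog}\,N$ steps in special models~\cite{LW}. Worst-case estimates in the manner of Newman~\cite{Newman} hold for all times, but fall short of the predicted capacity. Moreover, the deterministic network has no thermal noise, and its nearby states move apart, so that neither mixing nor contraction is available.

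In the present paper we find the optimal capacity and basin, with no limit on the time. The upper bound covers every threshold schedule. The lower bound uses one bit of control per step, of arbitrarily small amplitude, chosen with knowledge of the patterns. Steering a chaotic system by small perturbations is an idea of~\cite{OGY}. Our main tool is an entropy inequality valid for all states at once. It is modelled on the counting inequalities of Bowen~\cite{Bowen} and of Backhausz and Szegedy~\cite{BS1}, and the passage to a limit operator is in the spirit of~\cite{BS2}.

Let us fix $a\in(0,1)$, $\alpha>0$ and $\beta\in[0,1]$, and put $p=\lfloor\alpha N\rfloor$. The bits $\xi_i^\mu$, with $i\le N$ and $\mu\in\mathbb Z/p\mathbb Z$, are independent and equal $1$ with probability $a$, and $0$ otherwise. With $\eta_i^\mu=(\xi_i^\mu-a)/\sqrt{a(1-a)}$, the synapses and potentials are
\begin{equation}
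J_{ij}=\frac1N\sum_\mu\eta_i^{\mu+1}\eta_j^\mu,\qquad h_i(t)=\sum_jJ_{ij}\,(S_j(t)-\beta).
\end{equation}
We set $S_i(t+1)=1$ if $h_i(t)>\theta(t)$ and $S_i(t+1)=0$ if $h_i(t)<\theta(t)$, ties being broken arbitrarily. The thresholds $\theta(t)$ may depend on everything, including the patterns. The model of~\cite{KA} is the case $\beta=0$, and the $\pm1$ model of~\cite{DCS} at zero temperature is the case $a=\beta=\frac12$.

Each state comes with a target pattern $\mu$, which advances by one at every step. With $u^\nu=N^{-1}\sum_i\eta_i^\nu(S_i-\beta)$, the order parameters are
\[
m=\frac{u^\mu}{\sqrt{a(1-a)}},\qquad x=\frac1{aN}\sum_iS_i,\qquad
\sigma^2=\sum_{\nu\ne\mu}(u^\nu)^2,\qquad w=\max_{\nu\ne\mu}|u^\nu| .
\]
They are the overlap, the activity, the crosstalk variance and the largest competing overlap. Let $\Phi$ and $\phi$ be the normal distribution function and density, and define
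\begin{gather*}
M=\Phi(r-\tau)-\Phi(-\tau),\qquad X=a\Phi(r-\tau)+(1-a)\Phi(-\tau),\\
B=a\phi(r-\tau)+(1-a)\phi(\tau),\qquad q(X)=(1-2\beta)X+\beta^2 .
\end{gather*}
Denoting the next step by a prime, we can write the equations of~\cite{KA} as
\begin{equation}\label{SN}
(m',x',\sigma')=\Big(M,\ \frac Xa,\ \sqrt{\alpha q(X)+B^2}\Big),\qquad r=\frac m\sigma,\quad \tau=\frac{\theta+am}\sigma .
\end{equation}

A \emph{cue} is an initial state with target $\xi^0$, whose bits are drawn independently given the patterns. The $i$th bit equals $1$ with probability $\pi_1$ if $\xi_i^0=1$, and with probability $\pi_0<\pi_1$ otherwise. We put $m_0=\pi_1-\pi_0$, $ax_0=a\pi_1+(1-a)\pi_0$, $q_0=q(ax_0)$ and $\sigma_0^2=\alpha q_0$. The critical loads are
\begin{gather}
\Lambda(r)=\sup_{\tau\in\mathbb R}\frac{M^2/r^2-B^2}{q(X)},\qquad \alpha_c=\sup_{r>0}\Lambda(r),\label{ac}\\
\alpha_c(m_0,x_0)=\sup_{r>0}\min\Big\{\Lambda(r),\frac{m_0^2}{q_0r^2}\Big\}.
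\end{gather}
Since $\Phi(r-\tau)$ and $\Phi(\tau)$ are both at least $M$, we have $q(X)\ge q(a)M\ge q(a)M^2$. Hence $\alpha_c(1,1)=\alpha_c$ for the perfect cue. We say that an event holds \emph{with overwhelming probability} if it fails with probability at most $e^{-cN}$ for some $c>0$ and all large $N$. Constants never depend on $N$.

\begin{theorem}\label{T1}
\begin{enumerate}
\item[(i)] Let $\alpha>\alpha_c$ and $\epsilon>0$. There is $T$ such that, with overwhelming probability, $\min_{t\le T}m(t)<\epsilon$ for every initial state, every initial target and every sequence of thresholds.
\item[(ii)] If $\alpha>\alpha_c(m_0,x_0)$, the same holds for every sequence of thresholds when the network starts from the cue.
\item[(iii)] Let $\alpha<\alpha_c(m_0,x_0)$. There are $X^*\in(0,1)$ and $m_*>0$ with the following property. For every sufficiently small $\epsilon>0$, with overwhelming probability there are signs $\omega_t=\pm1$ such that, if the network starts from the cue and the $\lfloor(X^*+\epsilon\omega_t)N\rfloor$ neurons of largest potential fire at step $t$, then $m(t)\ge m_*$ for all $t\ge0$.
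\end{enumerate}
\end{theorem}

Thus clamping the activity at a suitable level, with a one-bit modulation, is optimal for the capacity and for the basin. Part (i) also excludes retrieval cycles above $\alpha_c$, however small their basins. The next theorem shows that the returning correlations are negligible in time average, and it needs no modulation.

\begin{theorem}\label{T2}
For every $\epsilon>0$ there are $w_0>0$ and $T$ such that the following holds with overwhelming probability. Every orbit of $T'\ge T$ steps, with any initial state and thresholds, along which $m\ge\epsilon$ and $w\le w_0$, satisfies \eqref{SN} to within $\epsilon$ at all but $\epsilon T'$ steps.
\end{theorem}

With the one-bit modulation, any stable prediction of \eqref{SN} can be realized forever.

\begin{theorem}\label{T3}
Let $\vartheta(m,x,\sigma)$ be continuous. Let $\cV\subset\{m>0,\sigma>0\}$ be a compact subset of $\mathbb R^3$ which \eqref{SN}, with $\theta=\vartheta$, maps into its interior, and whose interior contains $(m_0,x_0,\sigma_0)$. For every sufficiently small $\epsilon>0$, with overwhelming probability there are signs $\omega_t$ such that the thresholds $\vartheta(m(t),x(t),\sigma(t))+\epsilon\omega_t$ keep the orbit of the cue in $\cV$ for all $t\ge0$. If $\vartheta$ is defined by $X=X^*\in(0,1)$, the rule of Theorem~\ref{T1}(iii) may be used instead. Each sign can be found by examining the order parameters along all continuations of a bounded length.
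\end{theorem}

This covers the three controls of~\cite{KA}, namely a constant $\theta$, $\theta+gx$ and $\sqrt{-2x\alpha a\ln a}$. Indeed, $\cV$ exists whenever \eqref{SN} carries the cue to an asymptotically stable retrieval state. One takes a trapping neighbourhood of that state and adds small balls around the finitely many earlier points.

The idea of the proofs is that a state contains only $N\ln2$ nats, so that it can cause only a bounded total amount of atypical behaviour in its entire future. That amount might, however, be spent once on a frozen component of the crosstalk noise which then persists. Most of the work goes into excluding this.

\medskip
We begin with a counting estimate. Give $\mathbb R^N$ the inner product $N^{-1}\sum_iA_iA'_i$ and $\mathbb R^p$ the usual one. Define $(GA)^\mu=\langle\eta^\mu,A\rangle$ and $(Pb)^{\mu+1}=b^\mu$. Then $G^*b=\sum_\mu b^\mu\eta^\mu$ and $J=G^*PG$. By the standard net argument, $\|G\|\le C_0$ with overwhelming probability. We also give each neuron an infinite sequence of independent fair coins, and use them to draw the cue.

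Let $Y$ be a labelling of the neurons by $y\in\{1,\dots,k\}$, with cells of sizes $N_y$. Let $\cC$ be a nonempty set of at most $\ln N$ pattern indices. Let $W_i$ list the first $l$ coins of neuron $i$ and its bits in $l$ chosen patterns from $\cC$. Put $g^\mu=b^\mu=0$ for $\mu\in\cC$. For the other $\mu$ define vectors in $\mathbb R^k$ by
\[
g^\mu_y=N_y^{-1/2}\sum_{i:Y_i=y}\eta_i^\mu,\qquad b^\mu=N^{-1/2}g^{\mu-1},\qquad\text{and let}\quad Z_i=\sum_\mu b^\mu\eta_i^\mu .
\]
Let $\gamma_y$ be the Gaussian law whose mean is the average of $Z_i$ over cell $y$ and whose covariance is $\sum_\mu b^\mu(b^\mu)^{\mathsf T}$. It depends only on the $g^\mu$. A \emph{test} consists of $k$, $l$, a number $\delta\in(0,1)$, $k\times k$ matrices $K$ and $\Sigma>0$, and a bounded Lipschitz function $f$. It defines
\begin{align*}
I_1&=\frac1{2N}\sum_{\mu\notin\cC}\Big[(1-\delta)|g^\mu|^2-|\Sigma^{-1/2}(g^\mu-Kg^{\mu-1})|^2-\ln\det\Sigma\Big],\\
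I_2&=\frac1N\sum_i\Big[f(Y_i,W_i,Z_i)-\ln\int e^{f(Y_i,W_i,z)}\,d\gamma_{Y_i}(z)\Big].
\end{align*}

\begin{lemma}\label{count}
For each test there is $\epsilon>0$ such that, with overwhelming probability,
\[
I_1+I_2\le H(Y|W)+(\alpha+4)\delta
\]
for all $(Y,\cC,W)$ with $\min N_y\ge\delta N$ and $\max|g^\mu|\le\epsilon\sqrt N$. Here $H(Y|W)$ is the empirical conditional entropy.
\end{lemma}

\begin{proof}
Fix $Y$, $\cC$ and the indices used in $W$, and condition on the coins and the patterns in $\cC$. The other $g^\mu$ are independent. For small $\epsilon$, Stirling's formula bounds the probability of a lattice point $z$ with $|z|\le\epsilon\sqrt N$ by $e^{\delta/2}(2\pi)^{-k/2}e^{-(1-\delta)|z|^2/2}$ times the volume of a lattice cell. The set $\cC$ breaks the cycle of indices, so we may sum over the $g^\mu$ one at a time, in decreasing order. Each sum is at most $e^{\delta/2}$ times a Riemann sum of a Gaussian density. Hence
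\begin{equation}\label{col}
\mathbb E\big[e^{NI_1};\ \max|g^\mu|\le\epsilon\sqrt N\big]\le e^{\delta p}.
\end{equation}

Now condition also on the $g^\mu$. We may assume $\sum|b^\mu|^2\le kC_0^2$. For each cell $y$ and each $\mu\notin\cC$, let $j$ be the number of ones and $\bar\xi=j/N_y=a+O(\epsilon)$. Draw $j'$ from the binomial law with parameters $(N_y,\bar\xi)$. Flip $|j'-j|$ uniformly chosen bits of the appropriate value, so that $j'$ ones result. Given the $g^\mu$, the new bits are independent Bernoulli variables. Define $Z'_i$ and $I_2'$ from them, keeping $b^\mu$ and $\gamma_y$ unchanged. The $Z_i'$ are independent. Each has the mean of $\gamma_{Y_i}$, has its covariance up to $O(\epsilon)$, and is a sum of independent terms of size $O(\epsilon)$. For small $\epsilon$ the central limit theorem gives $\mathbb E\,e^{NI_2'}\le e^{\delta N}$.

Given the original patterns, the changes are independent for different $\mu$. The change of one bit has second moment $O(N^{-1/2})$ and mean $-e_y^\mu(\xi_i^\mu-\bar\xi)$, where
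\[
e_y^\mu=\frac{\mathbb E(j'-j)_+}{N_y\bar\xi(1-\bar\xi)}=O(N^{-1/2}).
\]
On cell $y$, the mean of $Z'-Z$ is therefore $-G^*(e_yb)$ centred in that cell. If $\|G\|\le C_0$, it follows that $\mathbb E\|Z'-Z\|^2=O(N^{-1/2})$. So $|I_2-I_2'|\le\delta$ with conditional probability at least $\frac12$. Thus, for every real $s$,
\[
\Pr\{I_2>s+2\delta,\ \|G\|\le C_0\mid (g^\mu)\}\le2e^{-Ns}.
\]
Take $s=H(Y|W)+(\alpha+2)\delta-I_1$ and use \eqref{col}. The probability of a violation with $\|G\|\le C_0$ is at most $2e^{-NH(Y|W)-2\delta N}$. By the method of types, $\sum_Ye^{-NH(Y|W)}$ is polynomial in $N$. There are $e^{o(N)}$ choices of $\cC$ and of the indices, and the lemma follows.
\end{proof}

Next, we pass to a limit. List countably many events of overwhelming probability:
\begin{itemize}
\item the bound $\|G\|\le C_0$;
\item Lemma~\ref{count}, for rational $\delta,K,\Sigma$ and for $f$ in a countable dense set of compactly supported functions;
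\item for each $l$, that any $l$ distinct patterns and the first $l$ coins have an empirical law within $1/l$ of their product law.
\end{itemize}
We shall show that each conclusion follows, for large $N$ and a suitable bounded horizon, from finitely many of these events. If it did not, there would be realizations of increasing size, the $n$th of which lies in the first $n$ events and violates the conclusion with horizon $n$. We take their ultraproduct along a nonprincipal ultrafilter.

The neurons then form a Loeb probability space, with expectation $\E$. We use two standard facts~\cite{ES}. Every measurable set agrees up to a null set with an ultraproduct of sets. Empirical averages of uniformly bounded vectors converge to the expectation of their pointwise limit. The spaces $\mathbb R^p$ have a Hilbert ultraproduct $\cH$. We obtain a unitary $P$ on $\cH$ and an operator $G:L^2\to\cH$ of norm at most $C_0$. By truncation, $G^*b$ is the pointwise limit of the finite vectors $G^*b_N$.

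From now on a pattern index is an ultraproduct of indices. The patterns and coins are independent random variables with their original laws. Let $\cW$ be the $\sigma$-algebra which they generate. Write $\cH=\cH_c\oplus\cH_d$, where $\cH_c$ is the closed span of the coordinate vectors. Then $\cH_d$ consists of the vectors whose largest entry tends to zero. These are the condensed and the uncondensed overlaps. Write $G=G_c+G_d$ accordingly, and put $L=PG_d$. The potential of $A\in L^2$ is
\begin{equation}\label{field}
h[A]=\sum_\nu u^\nu\eta^{\nu+1}+G^*L(A-\beta),\qquad u^\nu=\E[\eta^\nu(A-\beta)].
\end{equation}
For a state $S$ we put $s=\|L(S-\beta)\|$, so that $\sigma^2=s^2+\sum_{\nu\ne\mu}(u^\nu)^2$.

For a closed subspace $E\subset L^2$, let $\cB$ be the closure of $LE$ and $\Pi$ the projection onto $\cB$. Define an operator $\Gamma$ on $E$ by $\langle A,\Gamma A\rangle=\|(1-\Pi)G_dA\|^2$. Let $D(Z|\mathcal G)$ be the mean relative entropy of the conditional law of $Z$ given $\mathcal G$, with respect to the standard Gaussian law. With $\psi(y)=\frac12[y-\alpha-\alpha\ln(y/\alpha)]\ge0$, we set
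\[
\cost(E)=\sup D(G^*b_1,\dots,G^*b_k|\cW)+\sup\sum_j\psi(\langle A_j,\Gamma A_j\rangle).
\]
The suprema run over finite orthonormal families in $\cB$ and in $E$, respectively. In finite dimension the second term is $\operatorname{tr}\psi(\Gamma)$, by convexity. The cost is lower semicontinuous along increasing nets of subspaces. Indeed, the projections converge strongly, and relative entropy is weakly lower semicontinuous.

For a $\sigma$-algebra $\cF$ we take $E=L^2(\cF)$ and write $\cost(\cF)$ and $\cB(\cF)$. Let $\cF^+$ be generated by $\cW$ and $G^*\cB(\cF)$. By \eqref{field}, the potential of any $A\in L^2(\cF)$ is $\cF^+$-measurable. We call $\cF$ \emph{closed} if $\cF^+\subset\cF$, and write $\langle Y\rangle$ for the smallest closed $\sigma$-algebra for which $Y$ is measurable.

\begin{proposition}\label{cost}
If $Y$ takes finitely many values, then $\cost\langle Y\rangle\le H(Y|\langle Y\rangle^+)$.
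\end{proposition}

\begin{proof}
First let $E$ be the space of functions of $Y$, with the normalized cell indicators $E_y$ as a basis. Fix a finite list $W$ of patterns and coins. Represent the $G_dE_y$ by vectors whose largest entry is $\epsilon_N\to0$. Enumerate the indices in $W$ and the countably many indices which carry the $G_cE_y$. Let $\cC$ consist of the first $\min(\ln N,1/\epsilon_N)$ of them. Then $(g_y^\mu/\sqrt N)_\mu$ represents $G_dE_y$, and $(b_y^\mu)_\mu$ represents $LE_y$. So Lemma~\ref{count} applies to every listed test with small $\delta$.

Let $\delta\to0$ and optimize the limit of $I_1$. The best $K$ projects $G_dE$ onto $\cB$, and the best $\Sigma$ is $\Gamma/\alpha$. With Hilbert--Schmidt norms taken on $E$, the supremum is
\[
\tfrac12\big[\|G_d\|_{HS}^2-\alpha k-\alpha\ln\det(\Gamma/\alpha)\big]=\operatorname{tr}\psi(\Gamma)+\tfrac12\|\Pi G_d\|_{HS}^2 .
\]
Taking $f=0$ shows that this is finite, so $\Gamma$ and $L$ are injective on $E$. After a linear change of coordinates, $Z$ is the image under $G^*$ of an orthonormal basis of $\cB$. Then $\gamma_y$ has identity covariance and mean $\E[Z|Y=y]$. By the variational formula for relative entropy, the supremum over $f$ of the limit of $I_2$ is
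\[
D(Z|Y,W)-\tfrac12\E\big|\E[Z|Y]\big|^2=D(Z|W)+I(Y;Z|W)-\tfrac12\|\Pi G_d\|_{HS}^2,
\]
where $I$ is mutual information. The two Hilbert--Schmidt terms cancel. Letting $W$ increase to $\cW$, we obtain
\begin{equation}\label{finite}
\cost(E)\le H(Y|\cW,Z).
\end{equation}

Now consider the finite $\langle Y\rangle$-measurable refinements $Y'$ of $Y$ which are functions of $Y$, $\cW$ and their own vector $Z'$. They form a directed family. The family is stable under adjoining a set of $\cW$ or a level set of a linear function of $Z'$. Hence it generates a closed $\sigma$-algebra, which must be $\langle Y\rangle$. For such $Y'$, the right side of \eqref{finite} equals $H(Y|\cW,Z')$. This decreases to $H(Y|\langle Y\rangle^+)$, and lower semicontinuity completes the proof.
\end{proof}

We record the consequences. The smallest closed $\sigma$-algebra, denoted by $\cZ$, has cost zero. Since $\cZ^+$ is closed, $\cZ=\cZ^+\subset\cF^+$ for every closed $\cF$. For every state $S$ we have $\cost\langle S\rangle\le\ln2$. If a state has $m>0$ and lies in a closed $\cF$ of finite cost, then $s>0$, and $h[S]$ has no atoms. Its successors are therefore the indicators $1\{h[S]>\theta\}$, with $\theta\in[-\infty,\infty]$, and are $\cF^+$-measurable. Fano's inequality then gives the following fact.
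\begin{quote}
(R) If an orbit with $m>0$ leads from $S$, in at least one step, to $S'$ with $\|S-S'\|^2\le\delta\le\frac12$, then $\cost\langle S\rangle$ is at most the binary entropy of $\delta$.
\end{quote}

\medskip
Now we derive the macroscopic equations. We consider sequences $\cF_n$ of closed $\sigma$-algebras of two kinds:
\[
\text{(I)}\ \ \cost(\cF_n)\to0,\qquad\qquad\text{(II)}\ \ \cF_n=\cF\text{ is fixed and has finite cost.}
\]
Here and below, $n$ indexes sequences inside the limit space, and $\wto$ denotes weak convergence. In case (I) we have $\|\Gamma-\alpha\|\to0$, and in case (II) the operator $\Gamma-\alpha$ is compact. Hence, for bounded sequences in $L^2(\cF_n)$, with $A_n\wto0$ in case (II),
\begin{equation}\label{gram}
\langle LA_n,L\tilde A_n\rangle=\alpha\langle A_n,\tilde A_n\rangle+\langle\Pi GA_n,\Pi G\tilde A_n\rangle+o(1).
\end{equation}
Let $b_n$ be a bounded sequence of tuples of vectors. We call $G^*b_n$ \emph{asymptotically Gaussian over} $\mathcal G$ if the following holds on an enlarged probability space. It differs by $o(1)$ in $L^1$ from a centred Gaussian vector which is independent of $\mathcal G$ and whose covariance is the Gram matrix of $b_n$.

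\begin{lemma}\label{gauss}
Let $\cB'$ be a closed subspace of every $\cB(\cF_n)$, and let $\mathcal G$ be generated by $\cW$ and $G^*\cB'$. Let $b_n$ be bounded tuples in $\cB(\cF_n)$, orthogonal to $\cB'$, with $b_n\wto0$ in case (II). Then $G^*b_n$ is asymptotically Gaussian over $\mathcal G$.
\end{lemma}

\begin{proof}
By the chain rule, $D(G^*e|\mathcal G)\le\cost(\cF_n)$ for every orthonormal tuple $e$ in $\cB(\cF_n)$ orthogonal to $\cB'$. In case (I), Pinsker's inequality and a maximal coupling give the claim. In case (II), every subsequence has a further subsequence whose terms, after changes of norm $o(1)$, span mutually orthogonal spaces. Relative entropy with respect to a product law is superadditive. So the entropies of these spaces have a finite sum and tend to zero, and we conclude in the same way.
\end{proof}

Write $A^\perp=A-\E[A|\cZ]$ for functions, and let $b^\perp$ be the part of a vector $b$ orthogonal to $\cB(\cZ)$. Consider uniformly bounded functions $A_n\in L^2(\cF_n)$, or bounded vectors $b_n\in\cB(\cF_n)$. In case (I) we call every such sequence \emph{tame}. In case (II) we call it tame if $A_n^\perp\wto0$, or $b_n^\perp\wto0$. If $A_n$ is tame, so is $LA_n$. For tame tuples, Lemma~\ref{gauss} shows that $G^*b_n^\perp$ is asymptotically Gaussian over $\cZ$. Since $\cost(\cZ)=0$, it follows that $G^*b_n$ is asymptotically Gaussian over $\cW$.

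\begin{lemma}\label{var}
If $A_n$ is tame, there is a tame sequence $k_n$, unique up to $o(1)$, such that $\E[A_nG^*c_n]=\langle k_n,c_n\rangle+o(1)$ for all tame $c_n$. Moreover,
\[
\|LA_n\|^2=\alpha\|A_n\|^2+\|k_n\|^2+o(1).
\]
\end{lemma}

\begin{proof}
Uniqueness follows by testing with the difference of two candidates. In case (I), take $k_n=\Pi GA_n$ and use \eqref{gram}. In case (II), let $A_n^0=\E[A_n|\cZ]$, let $\Pi_0$ project onto $\cB(\cZ)$, and take
\[
k_n=\Pi_0GA_n^0+\Pi GA_n^\perp .
\]
The second term is weakly null and orthogonal to $\cB(\cZ)$. For tame $c_n$ we have $\E[A_n^0G^*c_n^\perp]\to0$, which gives the first assertion. Since $\cost(\cZ)=0$, we have $\|LA_n^0\|^2=\alpha\|A_n^0\|^2+\|\Pi_0GA_n^0\|^2$. Formula \eqref{gram} evaluates $\|LA_n^\perp\|^2$. It also gives $\langle LA_n^\perp,LA_n^0\rangle=\E[A_n^0G^*\Pi GA_n^\perp]+o(1)\to0$.
\end{proof}

\begin{lemma}\label{step}
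Let $S_n$ be states with $m\ge\epsilon$, and let $S_n'$ be successors, both sequences being tame. Then, omitting the index $n$, we have $s^2\ge\alpha a(1-a)\epsilon^2-o(1)$, and the following hold.
\begin{enumerate}
\item[(a)] $m'=\bar M+o(1)$ and $s'^2=\alpha\bar q+\bar B^2+o(1)$. The bars denote averages of $M$, $q(X)$ and $B$ over some random $\tau\in[-\infty,\infty]$, at $r=m/s$.
\item[(b)] With $r,\tau$ as in \eqref{SN} and a constant $C=C(\epsilon)$,
\begin{gather*}
|m'-M|+|ax'-X|+|\sigma'^2-\alpha q(X)-B^2|\le Cw+o(1),\\
w'\le(B/\sigma+Cw)\,w+o(1).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $s$ follows from Lemma~\ref{var} and $\|S-\beta\|\ge|u^\mu|$. By \eqref{field}, up to an event of probability $o(1)$,
\[
S'=1\{m(\xi^{\mu+1}-a)+R+sg>\theta\},\qquad R=\sum_{\nu\ne\mu}u^\nu\eta^{\nu+1},
\]
where $g$ is standard Gaussian and independent of $\cW$. Replace $S'$ by this indicator, which changes all quantities below by $o(1)$, and put $U=\E[gS']/s$. Joint Gaussianity shows that, for $S'-\beta$, Lemma~\ref{var} holds with $k=UL(S-\beta)$. Therefore
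\[
s'^2=\alpha\|S'-\beta\|^2+U^2s^2+o(1).
\]
This is (a), with $\tau=(\theta+am-R)/s$.

After integration over $g$, the quantities $m'$, $x'$ and $U$ are expectations of functions of $R$ with bounded derivatives of each order. By Lindeberg's replacement argument, substituting a Gaussian variable for $R$ changes them by $O(\sum_{\nu\neq\mu}|u^\nu|^3)=O(w)$. The Gaussian values are $M$, $X/a$ and $B/\sigma$. Taylor expansion gives $\E[\eta^{\nu+1}S']=Uu^\nu+O(|u^\nu|^2)$ for $\nu\ne\mu$. This bounds $w'$. Adding the squares to $s'^2$ gives $\sigma'^2=\alpha q(ax')+U^2\sigma^2+O(w)+o(1)$, which proves (b).
\end{proof}

\medskip
It remains to show that the states which actually occur are tame. For this we examine their weak limits, which represent the frozen component. Given $d>0$ and a real random variable $\Theta$, put $F(h)=\mathbb E\,\Phi((h-\Theta)/\sqrt d)$, and let $\dot F$ be its derivative. The \emph{blurred step} with data $(d,\Theta)$ is
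\begin{gather*}
A'=F(h[A]),\qquad d'=\alpha v'+U^2d,\\
\text{where}\quad v'=\E[A'(1-A')],\qquad U=\E\dot F(h[A]).
\end{gather*}
A \emph{blurred orbit} is a sequence $(A_t,d_t)$, indexed by $t\le0$ or by $t\in\mathbb Z$, in which each term follows from the previous one by such a step. We require that all $A_t$ lie in one closed $\cF$ of finite cost, that $\inf d_t>0$, and that $\sup\mathbb E\Theta_t^2<\infty$.

Let $\kappa=\sup\phi^2/(\Phi(1-\Phi))$. The ratio is the squared correlation of a Gaussian variable with a step function of it, and it vanishes at infinity. Hence $\kappa<1$. By concavity,
\begin{equation}\label{kappa}
d\,\dot F^2\le\kappa F(1-F),\qquad\text{and so}\qquad U^2d\le\kappa v' .
\end{equation}
In particular, $d_t$ is bounded along a blurred orbit.

\begin{lemma}\label{weak}
In case (II), let $A_n\wto A$ take values in $[0,1]$, and suppose that $b_n=L(A_n-A)$ satisfies $\|b_n\|^2\to e$. Let $R_n$ be identically distributed, square integrable functions of disjoint sets of coins. Put
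\[
A_n'=\Pr\{h[A_n]+R_n+\sqrt{d_n}\,g>\Theta_n\},
\]
the probability being taken only over an external standard Gaussian $g$ and an independent external $\Theta_n$. Assume that $d_n\to d$, that $d+e>0$, and that
\[
\Theta_n-R_n-G^*PG_c(A_n-A)\to\Theta\quad\text{in law}.
\]
Let $A'$ and $U$ come from the blurred step with data $(d+e,\Theta)$ applied to $A$. Then $A_n'\wto A'$ and $\Pi G(A_n'-A')-Ub_n\to0$. If $G_c(A_n-A)\to0$, then also $G_c(A_n'-A')\to0$.
\end{lemma}

\begin{proof}
We have $h[A_n]=h[A]+G^*PG_c(A_n-A)+G^*b_n$. Consider $R_n$ jointly with linear combinations of patterns whose coefficient vectors are weakly null. These variables are asymptotically independent of any fixed finite set of patterns and coins. Being $\cW$-measurable, they are then asymptotically independent of any fixed random variable.

A weakly null sequence is asymptotically orthogonal to any finite-dimensional $\cB'$. So, by Lemma~\ref{gauss}, $G^*b_n$ is asymptotically Gaussian over the $\sigma$-algebra generated by $\cW$ and $G^*\cB'$, for any such $\cB'$ containing $L(A-\beta)$. These $\sigma$-algebras generate $\cF^+$. Hence $A_n'\wto A'$.

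The same argument applies jointly with any weakly null $c_n\in\cB(\cF)$. Gaussian integration by parts then gives
\[
\E[(A_n'-A')G^*c_n]=U\langle b_n,c_n\rangle+o(1).
\]
The choice $c_n=\Pi G(A_n'-A')-Ub_n$ yields $\|c_n\|\to0$. Lastly, suppose $G_c(A_n-A)\to0$ and take $c_n=G_c(A_n'-A')\wto0$. Then $G^*c_n$ is centred and asymptotically independent of $(h[A],R_n,G^*b_n)$. So $\|c_n\|^2=\E[(A_n'-A')G^*c_n]\to0$.
\end{proof}

Together with \eqref{gram}, the lemma gives
\begin{equation}\label{private}
\|L(A_n'-A')\|^2=\alpha\|A_n'-A'\|^2+U^2e+o(1).
\end{equation}
Suppose that the $(A_t^n,d_t^n)$ are time shifts of one blurred orbit. Alternatively, suppose that they are actual orbits in $\cF$ with uniformly bounded thresholds, and put $d_t^n=0$. If $A^n_t\wto A_t$ for each $t$, pass to a diagonal subsequence and define
\[
d_t=\lim_n\big(d_t^n+\|L(A_t^n-A_t)\|^2\big).
\]
\emph{If $\inf d_t>0$, then $(A_t,d_t)$ is a blurred orbit.} Indeed, Lemma~\ref{weak} with $R_n=0$ gives the step for $A_t$, and the new thresholds have bounded second moments. For shifted blurred orbits, its proof also gives $U_t^n\to U_t$. The recursion for $d_t$ then follows from \eqref{private} and
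\[
\E[A_t^n(1-A_t^n)]+\|A_t^n-A_t\|^2\to\E[A_t(1-A_t)].
\]

Conversely, a blurred orbit can be regenerated from one bit per neuron, by random rounding.

\begin{lemma}\label{imitate}
Fix a blurred orbit and a time $j$. Let $\zeta_n$ be uniform variables on $[0,1]$ made from suitable disjoint sets of coins, and put $S_j^n=1\{\zeta_n<A_j\}$. There are $\langle S_j^n\rangle^+$-measurable indicators $S_t^n$, $t>j$, such that $S_t^n\wto A_t$ for $t\ge j$, and $\langle S_t^n-A_t,S_{t'}^n-A_{t'}\rangle\to0$ for $t\ne t'$.
\end{lemma}

\begin{proof}
Put $e_j=\alpha v_j$ and $e_{t+1}=\alpha v_{t+1}+U_t^2e_t$, so that $0<e_t\le d_t$. Using further disjoint sets of coins, take $R_t^n$ with the law of $\sqrt{d_t-e_t}\,g-\Theta_t$. Define
\[
S_{t+1}^n=1\{h[S_t^n]+R_t^n>0\},\qquad b_t^n=L(S_t^n-A_t).
\]
The function $A_j$ is a function of $h[A_{j-1}]$. As in the proof of Lemma~\ref{weak}, it follows that $S_j^n\wto A_j$, and that $\Pi G(S_j^n-A_j)$ and $G_c(S_j^n-A_j)$ tend to zero. By \eqref{gram}, $\|b_j^n\|^2\to e_j$. Lemma~\ref{weak} and \eqref{private} now give, by induction, $S_t^n\wto A_t$, $G_c(S_t^n-A_t)\to0$ and $\|b_t^n\|^2\to e_t$.

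We prove by induction on $t$ that, for $t'>t$, both $\langle S_t^n-A_t,S_{t'}^n-A_{t'}\rangle$ and $\langle b_t^n,b_{t'}^n\rangle$ tend to zero. Asymptotically, $S_t^n$ and $S^n_{t'}$ are functions of fixed variables and of fresh ones. The fresh variables are $(R_{t-1}^n,G^*b_{t-1}^n)$, or $\zeta_n$ if $t=j$, and $(R_{t'-1}^n,G^*b_{t'-1}^n)$. By the induction hypothesis these two groups are asymptotically independent, which gives the first limit. The second follows from \eqref{gram} and Lemma~\ref{weak}.
\end{proof}

\begin{lemma}\label{contract}
Consider blurred steps $(A_n,d_n)\mapsto(A_n',d_n')$ with $d_n$ and $d_n'$ bounded away from $0$ and $\infty$, and with $A_n$ and $A_n'$ tame. Put $\rho=\|(LA)^\perp\|^2/d$. Then
\[
\|A_n'^\perp\|^2\le\rho_n+o(1),\qquad \rho_n'\le\lambda\rho_n+o(1),\qquad\lambda=\frac{\kappa(1+\alpha)}{\alpha+\kappa}<1 .
\]
\end{lemma}

\begin{proof}
Omit the index $n$, and let $b=(LA)^\perp$. The potential $h[A]$ is the sum of a $\cZ$-measurable variable and $G^*b$, which is asymptotically Gaussian over $\cZ$. The Gaussian Poincar\'e inequality and \eqref{kappa} give
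\[
\|A'^\perp\|^2\le\|b\|^2\,\E\dot F(h[A])^2+o(1)\le\kappa v'\rho+o(1).
\]
By Gaussian integration by parts, Lemma~\ref{var} applies to $A'^\perp$ with $k=Ub$. Hence
\[
\|(LA')^\perp\|^2\le\|L(A'^\perp)\|^2\le(\alpha\kappa v'+U^2d)\rho+o(1).
\]
Divide by $d'=\alpha v'+U^2d$ and use $U^2d\le\kappa v'$.
\end{proof}

\begin{proposition}\label{rigid}
Every blurred orbit is $\cZ$-measurable.
\end{proposition}

\begin{proof}
Call $A$ \emph{costless} if it is a norm limit of $[0,1]$-valued functions in $L^2(\cF_n)$, with $\cost(\cF_n)\to0$. If $A_t$ is costless, so is $A_{t+1}$, because $F_t$ is Lipschitz. Applying Lemma~\ref{contract} to the approximants then gives
\begin{equation}\label{decay}
\|A_{t+1}^\perp\|^2\le\rho_t,\qquad\rho_{t+1}\le\lambda\rho_t .
\end{equation}
Note that $\rho_t$ is bounded. We also need an estimate for the rounding in Lemma~\ref{imitate}. If $\|\tilde A_n-A_j\|\le\epsilon^2$, then
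\begin{equation}\label{round}
\|S_j^n-1\{\zeta_n<\tilde A_n\}\|^2\le2\epsilon+\epsilon^2+o(1).
\end{equation}
Indeed, a disagreement requires $|\zeta_n-A_j|\le\epsilon$ or $|\tilde A_n-A_j|>\epsilon$.

First suppose that the orbit is indexed by $\mathbb Z$ and is \emph{recurrent}, meaning that each $A_j$ is a norm cluster point of $A_t$ as $t\to+\infty$. Fix $j$ and a large $k$. Choose $k$ later times $t$ with $\|A_t-A_j\|\le k^{-1/2}$, and let $\tilde A_n$ be the average of $S_t^n$ over these times. By Lemma~\ref{imitate}, $\|\tilde A_n-A_j\|\le2k^{-1/2}$ for large $n$. Both $\tilde A_n$ and $\zeta_n$ are $\langle S_j^n\rangle^+$-measurable. By \eqref{round}, Fano's inequality and Proposition~\ref{cost}, $\cost\langle S_j^n\rangle$ is arbitrarily small when $k$, and then $n$, is large. Thus $A_j$ is costless. By \eqref{decay}, $A_t^\perp\to0$ as $t\to+\infty$, and recurrence gives $A_j^\perp=0$.

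Now take any blurred orbit. Its terms lie in a weakly compact metrizable subset of a separable Hilbert space. The coordinatewise weak limits of $(A_{t_n+k})_{k\in\mathbb Z}$, as $t_n\to-\infty$, form a nonempty compact shift-invariant set. This set carries an invariant probability measure. Norm balls are Borel sets for the weak topology, so Poincar\'e's theorem provides a recurrent element. That element is a blurred orbit, and is therefore $\cZ$-measurable. Consequently, along the corresponding times, $A_{t_n+k}$ is tame for every $k$. Lemma~\ref{contract} gives $\limsup_n\rho_{t_n+k}\le\lambda^k\sup\rho$ for $k\ge0$, and hence
\[
\liminf_{j\to-\infty}\|A_j^\perp\|=0 .
\]

Fix $t$ and $k$, and choose $j<t$ with $\|A_j^\perp\|$ very small in terms of $k$. Since $S_t^n\wto A_t$, we can choose large $n_1,\dots,n_k$ such that the average of the $S_t^{n_i}$ is within $2k^{-1/2}$ of $A_t$. This average is measurable for $\langle Y\rangle$, where $Y=(S_j^{n_1},\dots,S_j^{n_k})$. By \eqref{round} with $\tilde A_n=\E[A_j|\cZ]$, the variable $Y$ agrees with a $\cZ$-measurable one with probability as close to $1$ as we wish. As $\cZ\subset\langle Y\rangle^+$, Proposition~\ref{cost} makes $\cost\langle Y\rangle$ arbitrarily small. So every $A_t$ is costless. Iterating \eqref{decay} from the remote past gives $\rho_t=0$ and $A_t^\perp=0$.
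\end{proof}

\begin{proposition}\label{tree}
Let $\mathcal S$ be a set of states in a closed $\cF$ of finite cost, with $\|S-\tilde S\|^2\ge\delta>0$ for distinct elements. Suppose that elements are assigned parents in $\mathcal S$, each child being of the form $1\{h[\text{parent}]>\theta\}$. Assume that each element has at most two children, and that, for each $k$, all but finitely many elements have a $k$th ancestor. Then every sequence in $\mathcal S$ which takes each value finitely often is tame.
\end{proposition}

\begin{proof}
Let $S_0^n$ be any subsequence, and let $S_{-k}^n$ be the $k$th ancestor of $S_0^n$. For fixed $k$, these too take each value finitely often. Pass to a subsequence with $S_t^n\wto A_t$ for all $t\le0$. Separation gives
\[
\E[A_t(1-A_t)]=\lim_n\|S_t^n-A_t\|^2\ge\delta/2 .
\]
So the limiting firing fractions lie in $[\delta/2,1-\delta/2]$. Since $\|h\|\le C_0^2$, Chebyshev's inequality bounds the limiting thresholds, uniformly in $t$. By \eqref{gram}, $d_t\ge\alpha\delta/2$. Hence $(A_t)$ is a blurred orbit, and $A_0^\perp=0$ by Proposition~\ref{rigid}.
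\end{proof}

We can now describe an arbitrary infinite orbit $S_0,S_1,\dots$ with $m\ge\epsilon$.
\begin{quote}
(O) Every infinite set of times contains a sequence $t_n$ such that $(S_{t_n+k})_n$ is tame for all $k\ge0$, with respect to the same $\cF_n$.
\end{quote}
If $\inf_{j<t}\|S_j-S_t\|>0$, this is Proposition~\ref{tree} with $\cF=\langle S_0\rangle$. Otherwise (R) gives times $j_n$ with $\cost\langle S_{j_n}\rangle\to0$, and any $t_n\ge j_n$ will do.

\begin{proof}[Proof of Theorem~\ref{T2}]
Choose $w_0$ so small that Lemma~\ref{step}(b) gives \eqref{SN} to within $\epsilon/2+o(1)$. Suppose that an orbit of $T'\ge n$ steps has more than $\epsilon T'$ exceptional steps. We claim that there is a starting time after which, for every $j\le\epsilon n/2$, at least $\epsilon j/2$ of the next $j$ steps are exceptional. Otherwise we could cover all but at most $\epsilon n/2$ final steps by disjoint intervals of density less than $\epsilon/2$, contradicting the count. Taking the ultraproduct from these starting times, we obtain an infinite orbit with infinitely many exceptional steps. This contradicts (O) and Lemma~\ref{step}(b).
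\end{proof}

\medskip
Next we turn to the best activity control. An arbitrary orbit may overlap several patterns at once. By Lemma~\ref{step}(a), the additional patterns act as a random threshold. We must therefore check that a random threshold is never an advantage.

\begin{lemma}\label{best}
Fix $r>0$. Among all laws of $\tau$ on $[-\infty,\infty]$, the ratio $\bar M/\sqrt{\alpha\bar q+\bar B^2}$ has a maximum $\Psi(r)$, and every maximizer is a point mass at a finite $\tau$. The function $\Psi$ is continuous, and $\Psi(r)<r$ if $\Lambda(r)<\alpha$.
\end{lemma}

\begin{proof}
Define the ratio to be $0$ when $\bar M=0$. Since $\bar q\ge q(a)\bar M$, it is jointly continuous in $r$ and the law. So a positive maximum exists and is continuous in $r$. By the first-order condition, a maximizer is supported on the maxima of
\[
\chi(\tau)=2\bar MM-\Psi^2(\alpha q+2\bar BB).
\]
The maximal value is $\bar\chi=\Psi^2\alpha\bar q>0$, whereas $\chi(\pm\infty)\le0$. Put $\pi=a\phi(r-\tau)/B$, which is a logistic function of $\tau$. Then
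\[
\partial_\tau M=-B\,\frac{\pi-a}{a(1-a)},\qquad\partial_\tau X=-B,\qquad\partial_\tau B=-B(\tau-r\pi).
\]
Thus $\partial_\tau\chi/B=c_0+c_1\tau-c_2\pi$ with $c_1,c_2>0$. Its derivative $c_1-c_2r\pi(1-\pi)$ is negative on at most one interval. So $\partial_\tau\chi$ passes from positive to negative values at most once, and $\chi$ has a single maximum point. The last assertion now follows from \eqref{ac}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(i) and (ii)]
If (i) fails, there is an infinite limit orbit with $m\ge\epsilon$. Choose $t_n$ by (O), and pass to a subsequence along which $m/s$ at time $t_n+k$ tends to $r_k$ for every $k$. By Lemma~\ref{step}, the $r_k$ lie in one compact subinterval of $(0,\infty)$. By Lemmas~\ref{step}(a) and~\ref{best}, $r_{k+1}\le\Psi(r_k)$. On that interval $r-\Psi(r)$ has a positive minimum, which is a contradiction.

For (ii), the cue is $\cW$-measurable. Its orbit therefore lies in $\cZ$, where constant sequences are tame. Since $\cost(\cZ)=0$, the cue has $s^2=\sigma^2=\alpha q_0$, and it has $w=0$. Put $r_0=m_0/\sigma_0$. For $r\le r_0$ we have $m_0^2/(q_0r^2)\ge\alpha$, so the hypothesis forces $\Lambda(r)<\alpha$. The ratios $r_k=m/s$ at time $k$ therefore decrease from $r_0$, and the same contradiction results.
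\end{proof}

We now show that a single bit of control avoids the exceptional steps altogether.

\begin{proof}[Proof of Theorem~\ref{T3}]
A \emph{node} is a state together with its target. Call it \emph{good} if $(m,x,\sigma)\in\cV$ and $w\le w_0\sigma$, and \emph{bad} otherwise. A good node has two \emph{slots}, one for each sign, and each slot produces a child. A limit node is called good if its representatives are good along the ultrafilter. For small $w_0$ and $\epsilon$, tame sequences of good nodes have the following three properties.
\begin{enumerate}
\item[(G1)] If a sequence of their children is also tame, these children are eventually good.
\item[(G2)] The two children of a node are at squared distance at least $c_\epsilon-o(1)$, where $c_\epsilon>0$.
\item[(G3)] If two such sequences are at squared distance at least $\delta$, then any children of them are at squared distance at least $c\sqrt\delta-o(1)$, where $c>0$ does not depend on $\delta$.
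\end{enumerate}

For (G1), the threshold is close to $\vartheta$. Under the clamping rule this follows from Lemma~\ref{step}(b), which gives $X=X^*+O(\epsilon+w_0)+o(1)$. By the same lemma, the children lie in the interior of $\cV$. Their ratio $w'/\sigma'$ is eventually below $w_0$, because $B/\sqrt{\alpha q+B^2}$ is bounded away from $1$ on $\cV$.

Under either rule the thresholds are bounded. Property (G2) is immediate for the clamping rule. For the other rule it follows from the Gaussian component of the potential.

For (G3), let $S$ and $\tilde S$ be the two states, and put $e=L(S-\beta)/s$ and $\tilde e=L(\tilde S-\beta)/\tilde s$. Wherever the states differ, $(S-\beta)/s$ and $(\tilde S-\beta)/\tilde s$ differ by at least $1/C_0$. Lemma~\ref{var} gives
\[
\|e-\tilde e\|^2\ge\alpha\delta/C_0^2-o(1).
\]
Given $\cW$, the children are asymptotically Gaussian half-spaces with unit normals $e$ and $\tilde e$. With probability at least $\frac12$, the offset of the first is bounded by a constant. Two such half-spaces differ on a set of measure at least a constant times $\|e-\tilde e\|$. To see this for a small angle $\varphi$ between the normals, condition on the coordinate orthogonal to $e$. The half-spaces become half-lines whose endpoints differ by at least $\tan\varphi$, with probability at least $\Phi(-1)$. Larger angles are covered by compactness. This proves (G3).

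Define the \emph{height} of a node as the supremum of the number of consecutive good nodes on a path starting there. We claim that, for some $K$, with overwhelming probability \emph{no node has a finite height greater than or equal to $K$}.

Suppose not. A node of finite height $j\ge1$ has a child of height $j-1$. So in the limit there are nodes $z_0,z_1,\dots$, where $z_j$ has height $j$ and is the parent of $z_{j-1}$. The closed $\sigma$-algebras $\langle z_j\rangle$ generated by their states increase with $j$. Together they generate a closed $\cF$ of cost at most $\ln2$.

The states of the $z_j$ are uniformly separated. Otherwise (R) would give $j_n\ge1$ with $\cost\langle z_{j_n}\rangle\to0$. The constant sequences $z_1$ and $z_0$ would then be tame, and (G1) would make $z_0$ good, although its height is $0$. Fix $\delta>0$ below their mutual squared distances, with $2\delta<\min(c_\epsilon,c\sqrt\delta)$.

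Start from $\{z_j\}$ and add children of good members, keeping all squared distances at least $\delta$, until the resulting tree $\mathcal S$ is maximal. Every member occupies exactly one slot of a good member. Call the remaining slots \emph{blocked}. By maximality, the child from a blocked slot is within squared distance $\delta$ of some member.

Heights decrease from parent to child, so the subtree descending from $z_j$ is finite. Suppose that it has $n_g$ good nodes, $n_b$ bad nodes and $n_s$ blocked slots. Counting slots gives $2n_g=(n_g+n_b-1)+n_s$, that is,
\[
n_b+n_s=n_g+1>j .
\]
Hence $\mathcal S$ has infinitely many bad nodes or infinitely many blocked slots. The first alternative contradicts Proposition~\ref{tree} and (G1).

In the second alternative, take a sequence of distinct blocked slots. Pair each with the slot occupied by a member close to its child. If the partner slots have a constant subsequence, pair consecutive blocked slots of that subsequence instead. Squared distance between states is the Hamming metric. So we obtain pairs of different slots whose children are within squared distance $2\delta$, and whose parents take each value finitely often. The parents are tame by Proposition~\ref{tree}. If the two parents coincide infinitely often, this contradicts (G2). Otherwise it contradicts (G3). The claim is proved.

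In the limit, the cue is good and all its descendants lie in $\cZ$. By (G1), they are all good. So, with overwhelming probability, the cue has height at least $K$, and hence infinite height. A node of infinite height has a child of infinite height. By the claim, such a child is recognized by having height at least $K$, which requires examining at most $2^K$ continuations. Choosing such a child at every step keeps the orbit good forever.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(iii)]
By hypothesis there are $r_1<m_0/\sigma_0$ and $\tau_1$ at which $M^2/r_1^2-B^2>\alpha q(X)$. Put $X^*=X(r_1,\tau_1)$. Along the curve $X(r,\tau)=X^*$ we have $d\tau/dr=\pi$, with $\pi$ as in Lemma~\ref{best}, and therefore
\[
\frac{dM}{dr}=(1-\pi)\phi(r-\tau)+\pi\phi(\tau)>0,\qquad\frac{dB}{dr}=-rB\pi(1-\pi)<0 .
\]
So under clamping, $m'/\sigma'$ is an increasing function of $r$, and it exceeds $r_1$ at $r=r_1$. Choose $\sigma_->0$ with $\sigma_-^2<\alpha\min\{q_0,q(X^*)\}$. Theorem~\ref{T3} applies to
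\[
\cV=\{r_1\sigma\le m\le2,\ \ 0\le x\le1/a,\ \ \sigma_-\le\sigma\le\sqrt{\alpha+1}\},
\]
and we may take $m_*=r_1\sigma_-$.
\end{proof}

\medskip
Finally, we evaluate the capacity. For $a=\beta=\frac12$, the quantities $M$, $q$ and $B$ are invariant under $\tau\mapsto r-\tau$. Since maximizers in Lemma~\ref{best} are point masses, the best threshold is $\tau=r/2$. Hence
\[
\alpha_c=\sup_{y>0}\Big[\frac{\operatorname{erf}(y)^2}{2y^2}-\frac2\pi e^{-2y^2}\Big]\approx0.269,
\]
the value predicted in~\cite{DCS}.

For $\beta=0$, put $\ell=|\ln a|$ and let $a\to0$, keeping $m_0$ and $x_0$ fixed. Then
\begin{equation}\label{sparse}
\alpha_c=\frac1{2a\ell}\Big[1-(1+o(1))\sqrt{\frac{2\ln\ell}\ell}\,\Big],\qquad
\alpha_c(m_0,x_0)\sim\frac{m_0^2}{2x_0\,a\ell}.
\end{equation}
For the lower bounds, take $\tau=\sqrt{2\ell}$ and $r=\tau+\sqrt{\ln\ell}$. Then $M$ and $X/a$ are $1+O(\ell^{-1/2})$, and $B=O(a)$. Note also that $m_0^2\le x_0$.

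For the upper bounds, suppose that $M^2/(r^2X)\ge c/(a\ell)$ for a fixed $c>0$. The Cauchy--Schwarz inequality gives $M^2\le(e^{r^2}-1)\Phi(-\tau)$, which forces $r\ge1$. Then $X=O(a\ell)$, so that $\tau\ge\sqrt{2\ell}-o(1)$. With $y=r-\tau$, we also have $M^2/(r^2X)\le\Phi(y)/(ar^2)$, whence $y\ge-O(\sqrt{\ln\ell})$. Thus $r^2\ge(2-o(1))\ell$, which proves the second formula. If $y\le(1-\epsilon)\sqrt{\ln\ell}$, then $1-\Phi(y)$ is much larger than $\sqrt{\ln\ell/\ell}$, and $\Phi(y)/(ar^2)$ falls below the lower bound for $\alpha_c$. Near the supremum we therefore have $r\ge\sqrt{2\ell}+(1-o(1))\sqrt{\ln\ell}$, which proves the first formula. The correction in \eqref{sparse} accounts for the slow convergence observed in~\cite{KA}; see~\cite{FB} for non-rigorous expansions of this kind in static networks.

Some questions remain open. We have not proved that the network completes the cycle up to $\alpha_c$ with no modulation at all, or with signs chosen blindly. Our compactness argument gives no explicit values for $T$ and $K$. The critical loads themselves and diluted synapses are not treated.

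\begin{thebibliography}{99}
\bibitem{TF} M. V. Tsodyks and M. V. Feigel'man, Europhys. Lett. {\bf 6} (1988) 101.
\bibitem{Gardner} E. Gardner, J. Phys. A {\bf 21} (1988) 257.
\bibitem{AGS} D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A {\bf 35} (1987) 2293.
\bibitem{Okada} M. Okada, Neural Networks {\bf 9} (1996) 1429.
\bibitem{DB} D. R. C. Dominguez and D. Boll\'e, Self-control in sparsely coded networks, cond-mat/9801273.
\bibitem{KA} K. Kitano and T. Aoyagi, Retrieval dynamics of neural networks for sparsely coded sequential patterns, J. Phys. A {\bf 31} (1998) L613.
\bibitem{AM} S. Amari and K. Maginu, Neural Networks {\bf 1} (1988) 63.
\bibitem{Amari} S. Amari, Statistical neurodynamics of various versions of correlation associative memory, Proc. IEEE Int. Conf. on Neural Networks (1988).
\bibitem{DCS} A. D\"uring, A. C. C. Coolen and D. Sherrington, J. Phys. A {\bf 31} (1998) 8607.
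\bibitem{KO} M. Kawamura and M. Okada, Transient dynamics for sequence processing neural networks, cond-mat/0202431.
\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. {\bf 325} (2014) 333.
\bibitem{BM} M. Bayati and A. Montanari, IEEE Trans. Inform. Theory {\bf 57} (2011) 764.
\bibitem{LW} G. Li and Y. Wei, A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313.
\bibitem{Newman} C. M. Newman, Neural Networks {\bf 1} (1988) 223.
\bibitem{OGY} E. Ott, C. Grebogi and J. A. Yorke, Phys. Rev. Lett. {\bf 64} (1990) 1196.
\bibitem{Bowen} L. Bowen, The ergodic theory of free group actions: entropy and the $f$-invariant, Groups Geom. Dyn. {\bf 4} (2010) 419.
\bibitem{BS1} \'A. Backhausz and B. Szegedy, On the almost eigenvectors of random regular graphs, arXiv:1607.04785.
\bibitem{BS2} \'A. Backhausz and B. Szegedy, Action convergence of operators and graphs, arXiv:1811.00626.
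\bibitem{ES} G. Elek and B. Szegedy, A measure-theoretic approach to the theory of dense hypergraphs, Adv. Math. {\bf 231} (2012) 1731.
\bibitem{FB} Y. Feng and N. Brunel, Storage capacity of networks with discrete synapses and sparsely encoded memories, arXiv:2112.06711.
\end{thebibliography}
\end{document}
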